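# A SHORT PROOF OF THE DISCRETE-CONTINUOUS EULER EQUATION UNDER A FINITE-LOSS CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the Euler equation is necessary in the stochastic discrete-continuous problem of Dobrescu and Shanker (2024). The problem has concave, locally smooth rewards, affine constraints and transitions, and a Slater point. Three small examples show that their Theorem 1 is false as printed, so we prove a corrected form. We add the assumption that every feasible direction can be followed a short way at finite expected loss, and obtain multipliers that are functions of the history. When shocks take finitely many values, this assumption follows from the original ones. The shadow values are non-negative under monotonicity, and are functions of the current state when they are unique. The horizon may be infinite and the rewards unbounded. The proof applies the Hahn–Banach theorem, the Radon–Nikodym theorem and Farkas' lemma once each.

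**Key Words:** Euler equation, discrete and continuous choices, shadow values, occasionally binding constraints

**JEL Classification:** C61, D15

## 1. Introduction

Many dynamic models in economics are solved through their first order conditions (FOCs), which is legitimate only if optimal plans satisfy them. The textbook argument differentiates the value function. It breaks down when discrete choices and binding constraints put kinks in that function.

Dobrescu and Shanker (2024), henceforth DS, address this difficulty with the necessity theorem on which their solution method rests (their Theorem 1, henceforth the DS theorem). It asserts that an optimal policy satisfies the FOCs of a discrete time Hamiltonian, the S-function, with multipliers that are non-negative functions of the current state.

This statement cannot be proved as it stands. Under its hypotheses, the shadow values may be negative, they may have to depend on the past, and they may fail to exist. Section 2.3 gives a one-dimensional example of each failure.

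Our main contribution is a short proof of a corrected theorem. We keep the DS model, drop half of its Slater condition, and add a finite-loss condition that excludes the third failure. We obtain history-dependent multipliers that satisfy the FOCs almost surely. With finitely many shock values, no hypothesis beyond those of DS is needed for this conclusion. Non-negativity and dependence on the current state alone then follow under monotonicity and uniqueness conditions, respectively.

The proof freezes the discrete choices and prices small transfers to the continuous state. The simplification comes from measuring transfers in a random unit, chosen so that a transfer of one unit causes at most an integrable loss. In this unit, any linear functional that bounds the gain from transfers is automatically an expectation. A truncation then extends the prices to the transfers that appear in the Euler equation.

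DS describe their proof as a variational argument in a Hilbert space of random variables. It is in an online appendix that we have not seen. The closest other results are in convex stochastic programming and growth theory. Rockafellar and Wets (1983) treat bounded plans over a finite horizon under strict feasibility and bounded recourse, and Álvarez et al. (2026) build on their theorem. Pennanen and Perkkiö (2022) work in Fréchet spaces. They establish continuity of a value function, take a subgradient in the topological dual, and then remove its singular part. Support prices in stochastic growth are similarly obtained through the Yosida–Hewitt decomposition (Zilcha, 1976; Papageorgiou, 1994). These works allow nonlinear constraints, which we do not consider. For the DS problem, our argument needs no topology on plans, singular functionals, subdifferential calculus, measurable selection theorem or induction over dates.

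Several ingredients are borrowed. Freezing the discrete choices is taken from DS. Obtaining prices by supporting a perturbed problem is classical (Weitzman, 1973; Rockafellar, 1974). The finite-loss condition is a local form of the recourse conditions of Rockafellar and Wets, and our truncation splices two plans along an event, as in Pennanen and Perkkiö (2022, Lemma 13). Marimon and Werner (2021) observed that multipliers must be selected consistently over time at a kink, which is the mechanism behind Example 2.

Section 2 presents the problem and the examples. Section 3 states the results, Section 4 gives two applications, and Section 5 concludes. The main proof is in Appendix A, and the remaining proofs are in Appendix B.

## 2. Setup and preliminary considerations

2.1. **Notation.** For a vector, $|\cdot|$ is the sum of the absolute values of its entries. Vector inequalities and the product $\circ$ are componentwise. We write $a^{\pm}=\max\{\pm a,0\}$ and set $0\cdot\infty=0$. All primitives are Borel, and relations between random variables hold almost surely.

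2.2. **The dynamic optimization problem.** Time runs from $0$ to $T\le\infty$. The state $x_t=(w_t,z_t,m_t)\in X_t$ consists of an exogenous Markov shock, a discrete state, and a continuous state $m_t\in M_t\subset\mathbb R_+^{N_M}$. The agent picks a discrete choice $d_t$ and a post-state $y_t\in\mathbb R^{N_Y}$ subject to
$$\mathrm g_t(w_t,z_t,m_t,d_t,y_t)\ge0,$$
where the $N_g$ components of $\mathrm g_t$ list all restrictions on $y_t$. The reward $\mathrm u_t(w_t,z_t,m_t,d_t,y_t)$ is concave in $(m_t,y_t)\in\mathbb R^{N_M}\times\mathbb R^{N_Y}$, with values in $\mathbb R\cup\{-\infty\}$. The transitions are
$$z_{t+1}=\mathrm F^d_t(d_t,w_{t+1}),\qquad m_{t+1}=\mathrm F^m_t(d_t,y_t,w_{t+1}).$$

Fix $x_0$. Let $\mathcal F_t=\sigma(w_0,\dots,w_t)$, with conditional expectation $\mathbb E_t$. From now on, $(x_t,d_t,y_t)$ is the path generated by given feasible Borel policy functions.

**Assumption 1.** The total reward $\sum_t\mathrm u_t$ along this path converges and is integrable, and no feasible adapted plan has a larger expected total reward.

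Optimality is thus understood among history-contingent plans, as in footnote 7 and equation (BE-2) of DS. We need the other DS assumptions only along the optimal path.

**Assumption (D.1)** The reward is finite and continuously differentiable in $(m,y)$ near $(m_t,y_t)$.

**Assumption (D.2)** The function $\mathrm g_t$ is affine in $(m,y)$, and $\mathrm F^m_t$ is affine in $y$.

**Assumption (D.3)** (a) At each date and state there is $\bar y$ with $\mathrm g_t(w_t,z_t,m_t,d_t,\bar y)>0$. (b) If $t<T$, then $\bar y$ can be chosen so that, whatever the next shock, $(d_{t+1},y_{t+1})$ remains strictly feasible when $m_{t+1}$ is replaced by $\mathrm F_t^m(d_t,\bar y,w_{t+1})$.

Let $C_{t+1}=\partial_y\mathrm F^m_t(d_t,y_t,w_{t+1})$. The FOCs of the S-function, numbered (7)–(10) in DS, are
$$\lambda_t=\nabla_m\mathrm u_t+(\partial_m\mathrm g_t)^\top\mu_t,\tag{1}$$
$$0=\nabla_y\mathrm u_t+(\partial_y\mathrm g_t)^\top\mu_t+\mathbb E_t\big[C_{t+1}^\top\lambda_{t+1}\big],\tag{2}$$
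$$\mu_t\ge0,\qquad \mathrm g_t\ge0,\qquad\mu_t\circ\mathrm g_t=0.\tag{3}$$
All functions are evaluated on the optimal path. If $T<\infty$, we set $C_{T+1}=0$ and $\lambda_{T+1}=0$. The DS theorem claims that, under Assumptions 1 and D.1–D.3, this system has a solution in which the shadow value $\lambda_t$ and the constraint multiplier $\mu_t$ are non-negative measurable functions of $x_t$.

2.3. **Three obstacles to the printed statement.** In each example there is a single discrete alternative, $M_t=\mathbb R_+$ and $m_{t+1}=y_t$. Unless stated otherwise, $\mathrm g_t=y$ and shocks are constant. Assumption 1 holds for every $x_0$, and D.1–D.3 hold at every state, with $\bar y=2$ before the last date.

**Example 1 (Negative shadow value).** Let $T=1$, $\mathrm u_0=-m-(y-1)^2$ and $\mathrm u_1=-(y-1)^2$. The optimum is $y_0=y_1=1$, and (1) forces $\lambda_0=-1$.

**Example 2 (Dependence on the past).** Let $T=2$, and let $w_1$ equal $1$ or $2$ with equal probability. Set
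$$\mathrm u_0=-(y-1)^2,\qquad \mathrm u_1=-\tfrac12(y+w_1)^2,\qquad \mathrm u_2=y,\qquad \mathrm g_2=(m-y,\;4m-3-y).$$
The date 2 value is $\min\{m,4m-3\}$, with slope $4$ to the left of $m=1$ and slope $1$ to the right. Since $1<1+w_1<4$, the optimal choice is $y_1=1$ after either shock. Both histories therefore reach the same state $x_2$. But (3) gives $\mu_1=0$, and then (2) gives $\lambda_2=1+w_1$. This is not a function of $x_2$.

**Example 3 (No multipliers).** Let $T=1$, let $w_1$ be uniform on $(0,1)$, and set
$$\mathrm u_0=-y,\qquad \mathrm u_1=-\frac{((1-m)^+)^2}{w_1}-(y-1)^2.$$
Any $y_0<1$ has expected reward $-\infty$, so the optimum is $y_0=y_1=1$. Then (3) gives $\mu_0=0$ and (1) gives $\lambda_1=0$. Equation (2) at date 0 reads $0=-1$.

In Example 3, taking expectations creates a constraint $y_0\ge1$ that is absent from $\mathrm g_0$ and so has no multiplier. Some further assumption is therefore unavoidable.

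## 3. The Euler equation

3.1. **Main necessary conditions.** Hold the random variables $(w_t,z_t,d_t)$ fixed. For an increment $\zeta=(k,h)\in\mathbb R^{N_M}\times\mathbb R^{N_Y}$, define
$$\hat{\mathrm u}_t(\zeta)=\mathrm u_t(w_t,z_t,m_t+k,d_t,y_t+h)-\mathrm u_t(w_t,z_t,m_t,d_t,y_t),$$
$$K_t=\{(k,h)\mid \mathrm g_t(w_t,z_t,m_t+k,d_t,y_t+h)\ge0\}.$$
Thus $\hat{\mathrm u}_t$ is a random concave function that vanishes at $0$, and $K_t$ is a random polyhedron that contains $0$.

A *variation* is an adapted sequence $\xi_s=(k_s,h_s)\in K_s$ whose *gain*
$$G(\xi)=\sum_s\hat{\mathrm u}_s(\xi_s)$$
converges in $(-\infty,\infty]$ and satisfies $\mathbb E\,G(\xi)^-<\infty$. It *starts at $t$* if $\xi_s=0$ for $s<t$. A variation need not obey the transition law, and its *transfers* record the discrepancy:
$$q_0(\xi)=k_0,\qquad q_s(\xi)=k_s-C_sh_{s-1}\quad(s\ge1).$$
A variation with no transfers describes a feasible plan. Assumption 1 therefore gives
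$$q(\xi)=0\quad\Longrightarrow\quad\mathbb E\,G(\xi)\le0.\tag{4}$$

**Assumption (D.4) (Finite loss)** For every $t$ and every $\mathcal F_t$-measurable $\zeta\in K_t$, there are an $\mathcal F_t$-measurable $\theta\in(0,1]$ and a variation $\xi$ that starts at $t$, satisfies $\xi_t=\theta\zeta$, and has no transfers after $t$.

In words, after a small enough step in a feasible direction, the agent can continue with the same discrete choices without an infinite expected loss. The step may depend on the direction and the history, and no uniform bound on the loss is required.

**Theorem 1. (Necessary FOCs)** *Let Assumptions 1, D.1, D.2, D.3(a) and D.4 hold. Then there are adapted processes $\lambda_t\in\mathbb R^{N_M}$ and $\mu_t\in\mathbb R_+^{N_g}$ such that, almost surely and for every $t$, $\mathbb E_t|C_{t+1}^\top\lambda_{t+1}|<\infty$ and (1)–(3) hold.*

The theorem imposes no moment conditions on states, choices or marginal rewards.

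**Remark 1.** Theorem 1 does not use D.3(b). That condition prevents any constraint that does not involve $m$, such as the borrowing limit $y\ge0$, from binding after date 0.

3.2. **The Euler equation on the state space.** Examples 1 and 2 satisfy D.4, by Corollary 1 below. The two remaining features of the DS statement therefore need hypotheses of their own. The assumptions of Theorem 1 are in force in this subsection.

**Proposition 1. (Sign)** *The shadow values can be chosen non-negative in either of the following cases:*

1. *Every $\mathrm u_t$ and $\mathrm g_t$ is non-decreasing in $m$.*
2. *Discarding resources is unprofitable, that is, $\mathbb E\,G(\xi)\le0$ for every variation with $q(\xi)\le0$.*

**Proposition 2. (Dependence on the current state)** *The multipliers $\lambda_t$ and $\mu_t$ can be chosen as Borel functions of $x_t$ in each of the following cases:*

1. *No $\mathrm g_t$ depends on $m$.*
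2. *$T<\infty$ and, at every state, the $y$-gradients of the constraints that bind under the policy are linearly independent.*
3. *For every $t$ and $x\in X_t$, all adapted solutions of (1)–(3) from date $t$ onward, along the path started at $x_t=x$, have the same $\lambda_t$.*

*In cases 1 and 2, the functions do not depend on the initial date or state. They satisfy (1)–(3) at every date and state from which the assumptions of Theorem 1 hold.*

Case 2 uses the kind of rank condition that DS impose later, when they invert the Euler equation. Case 3 shows that non-uniqueness is the only reason why multipliers may have to depend on the past.

## 4. Applications

4.1. **Application 1: Finitely many shock values.** Numerical models usually discretize the shocks. In that case, the finite-loss condition follows from the DS assumptions.

**Corollary 1.** *Let each $w_t$ take finitely many values, and let $T\le\infty$. Then Assumptions 1 and D.1–D.3 imply D.4, and hence the conclusion of Theorem 1.*

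4.2. **Application 2: Saving with discrete choices.** Consider an agent who holds several assets subject to $\mathrm g_t=y\ge0$. The affine transition $\mathrm F^m_t$ maps non-negative portfolios to non-negative states, and
$$\mathrm u_t=\beta^tU(c_t)+\delta_t,\qquad c_t=a_t\cdot m_t-b_t\cdot y_t.$$
Here $\beta>0$, while $a_t\ge0$, $b_t$ and $\delta_t$ are functions of $(w_t,z_t,d_t)$. Utility is $U(c)=c^{1-\gamma}/(1-\gamma)$ for $c>0$, with $\gamma>1$, and is $-\infty$ otherwise. Income and returns may depend on the discrete choices and need not be bounded above or away from zero.

**Corollary 2.** *In this model, let Assumption 1 hold and let $\mathbb E\sum_t\beta^t|U(c_t)|<\infty$. Then (1)–(3) hold almost surely with non-negative multipliers that are Borel functions of the current state. In particular, for $t<T$,*
$$U'(c_t)\,b_t\ge\beta\,\mathbb E_t\big[U'(c_{t+1})\,C_{t+1}^\top a_{t+1}\big],$$
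*with equality for each asset held in positive quantity.*

## 5. Conclusions

Under a finite-loss condition, the necessity of the discrete-continuous Euler equation follows from one algebraic separation and a truncation. The condition cannot simply be omitted, and it follows from the DS assumptions when shocks take finitely many values. For computation, Example 2 shows that an iteration which stores one shadow value per state can miss the optimal plan when shadow values are not unique. We have not considered transversality conditions, or the DS results on invertibility and approximation.

## Appendix A. Proof of Theorem 1

Besides basic integration theory, including the Radon–Nikodym theorem, we use two textbook facts.

- *Hahn–Banach.* A real-valued, superadditive, positively homogeneous function on a real vector space has a linear majorant.
- *Farkas, with Carathéodory's reduction.* Let $v,a_1,\dots,a_r\in\mathbb R^n$. If $v\cdot\zeta\le0$ whenever $a_i\cdot\zeta\ge0$ for all $i$, then $-v$ is a non-negative combination of linearly independent $a_i$.

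Variations can be *mixed*. Suppose finitely many variations $\xi^j$ start at $t$, and the weights $\theta_j\ge0$ are $\mathcal F_t$-measurable with $\sum_j\theta_j\le1$. Then $\xi=\sum_j\theta_j\xi^j$ is a variation, and
$$q(\xi)=\sum_j\theta_j\,q(\xi^j),\qquad G(\xi)\ge\sum_j\theta_j\,G(\xi^j).$$
Indeed, $K_s$ is convex and contains $0$, and concavity gives $\hat{\mathrm u}_s(\xi_s)\ge\sum_j\theta_j\hat{\mathrm u}_s(\xi^j_s)$ term by term. In particular, a variation that starts at $t$ can be scaled by any $\mathcal F_t$-measurable factor in $[0,1]$.

**Step 1: A unit for transfers.** Fix $t$, and let $e$ range over the signed unit vectors $\pm e_i$ of $\mathbb R^{N_M}$. By D.3(a), $K_t$ contains a rational point $(ae,h)$ with $a>0$. Take the first such point in a fixed enumeration, which is an $\mathcal F_t$-measurable choice. By D.4, there is a variation $\xi^e$ starting at $t$ whose only transfer is a positive multiple of $e$ at date $t$. After scaling, all these multiples equal one $\mathcal F_t$-measurable $\rho_t>0$. Put $r_t=\sum_eG(\xi^e)^-$, which is integrable.

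Let $f$ be an $\mathcal F_t$-measurable vector, and write $[f]_t$ for the sequence equal to $\rho_tf$ at date $t$ and zero elsewhere. If $|f|\le1$, the mixture $\xi=\sum_e(f\cdot e)^+\xi^e$ satisfies
$$q(\xi)=[f]_t,\qquad G(\xi)\ge-r_t|f|.\tag{5}$$

**Step 2: Prices.** Let $\mathcal Q$ be the vector space spanned by all $[f]_t$ with $f$ bounded, over all dates. For $q\in\mathcal Q$, define
$$p(q)=\sup\big\{\epsilon^{-1}\,\mathbb E\,G(\xi)\ \big|\ \epsilon>0,\ \xi\text{ a variation},\ q(\xi)=\epsilon q\big\}.\tag{6}$$
This function is positively homogeneous. If $(\epsilon,\xi)$ and $(\epsilon',\xi')$ are candidates for $q$ and $q'$, mixing them with weights $\epsilon'/(\epsilon+\epsilon')$ and $\epsilon/(\epsilon+\epsilon')$ gives a candidate for $q+q'$ whose value is at least the sum of theirs. Together with (5), this shows that $p>-\infty$ on $\mathcal Q$ and that $p$ is superadditive. By (4), $p(q)+p(-q)\le p(0)=0$, so $p$ is finite.

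Let $\ell\ge p$ be linear. Applying (5) to small multiples of $f$ and $-f$ gives
$$|\ell([f]_t)|\le\mathbb E\big[r_t|f|\big]\qquad\text{for bounded }f.$$
By dominated convergence, $A\mapsto\ell([1_Ae_i]_t)$ is then a finite signed measure on $\mathcal F_t$ that vanishes on null sets. Write its density as $\rho_t\lambda_{t,i}$. Then $\rho_t\lambda_t$ is integrable, and $\ell([f]_t)=\mathbb E[\lambda_t\cdot\rho_tf]$ for simple $f$, hence for bounded $f$ by uniform approximation. Since $\ell\ge p$,
$$\mathbb E\,G(\xi)\le\sum_s\mathbb E\big[\lambda_s\cdot q_s(\xi)\big]\qquad\text{for every variation with }q(\xi)\in\mathcal Q.\tag{7}$$

**Step 3: One date at a time.** We claim that for every $\mathcal F_t$-measurable $\zeta=(k,h)\in K_t$, we have $\mathbb E_t|\lambda_{t+1}\cdot C_{t+1}h|<\infty$ and
$$\nabla\hat{\mathrm u}_t(0)\cdot\zeta-\lambda_t\cdot k+\mathbb E_t\big[\lambda_{t+1}\cdot C_{t+1}h\big]\le0.\tag{8}$$

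Take $\xi$ from D.4, so that $\xi_t=(k_t,h_t)=\theta\zeta$. By D.1, we may assume that $|\hat{\mathrm u}_t(\xi_t)|\le1$ and $|k_t|\le\rho_t$, after scaling by the largest factor $2^{-j}\le1$ that achieves this.

Let $\xi'$ be $\xi$ with its date $t$ term replaced by zero. This is a variation starting at $t+1$, and its only transfer is $C_{t+1}h_t$ at that date. Put
$$L=G(\xi')^-,\qquad\pi=\lambda_{t+1}\cdot C_{t+1}h_t,\qquad B_n=\{|C_{t+1}h_t|\le n\rho_{t+1}\}.$$
Then $L$ is integrable and $1_{B_n}\uparrow1$. (If $t=T$, take $L=\pi=0$ and $1_{B_n}=1$.) Applying (7) to $1_{B_n\cap\{\pi<0\}}\,\xi'$ and letting $n\to\infty$ gives $\mathbb E\,\pi^-\le\mathbb E L<\infty$.

Now fix $A\in\mathcal F_t$. Consider the variation that starts at $t$, equals $n^{-1}1_A\xi_t$ at date $t$, and equals $n^{-1}1_{A\setminus B_n}\xi_s$ at dates $s>t$. It returns to the optimal path on $B_n$ and follows the scaled continuation elsewhere. Its only transfers are $n^{-1}1_Ak_t$ at $t$ and $-n^{-1}1_{A\cap B_n}C_{t+1}h_t$ at $t+1$. These lie in $\mathcal Q$, so (7) gives
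$$\mathbb E\Big[1_A\Big(n\,\hat{\mathrm u}_t(\xi_t/n)-\lambda_t\cdot k_t+1_{B_n}\pi\Big)\Big]\le\mathbb E\big[(1-1_{B_n})L\big].$$
The right side tends to zero. By concavity, $n\,\hat{\mathrm u}_t(\xi_t/n)\ge-1$, so the integrand on the left is bounded below by the integrable function $-1-\rho_t|\lambda_t|-\pi^-$. Fatou's lemma yields
$$\mathbb E\Big[1_A\Big(\nabla\hat{\mathrm u}_t(0)\cdot\xi_t-\lambda_t\cdot k_t+\pi\Big)\Big]\le0.$$
Each of the three terms has an integrable negative part, so taking $A$ to be the whole space shows that each is integrable. Since $A\in\mathcal F_t$ is arbitrary, the conditional expectation of their sum is non-positive. Dividing by $\theta$ proves the claim.

**Step 4: Constraint multipliers.** Apply Step 3 to $1_{\{\zeta\in K_t\}}\zeta$ for each rational vector $\zeta$. Outside one null set, the claim then holds for all rational points of $K_t$.

By D.3(a), the convex set $K_t$ has an interior point. Its rational points are therefore dense in it, and their $h$-components span $\mathbb Q^{N_Y}$. Hence $\mathbb E_t|C_{t+1}^\top\lambda_{t+1}|<\infty$, and by (8) the vector
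$$v=\Big(\nabla_m\mathrm u_t-\lambda_t,\ \ \nabla_y\mathrm u_t+\mathbb E_t\big[C_{t+1}^\top\lambda_{t+1}\big]\Big)$$
satisfies $v\cdot\zeta\le0$ for all $\zeta\in K_t$.

Let $J=\partial_{(m,y)}\mathrm g_t$. If $J_i\zeta\ge0$ for every binding row $i$, then a small positive multiple of $\zeta$ lies in $K_t$, so $v\cdot\zeta\le0$. By Farkas' lemma, $-v=J_I^\top\mu_I$ for some $\mu_I\ge0$ and some set $I$, possibly empty, of linearly independent binding rows.

Choose the first such $I$ in a fixed ordering of the subsets of $\{1,\dots,N_g\}$. Let $\mu_t$ equal $-(J_IJ_I^\top)^{-1}J_Iv$ on $I$ and zero elsewhere. This is a Borel function of $(v,J,\mathrm g_t)$, so it is $\mathcal F_t$-measurable. It satisfies (3), and the two blocks of $v+J^\top\mu_t=0$ are (1) and (2). ∎

## Appendix B. Remaining proofs

**Proof of Proposition 1.** Case 1 follows from (1) and $\mu_t\ge0$.

In case 2, replace $q(\xi)=\epsilon q$ by $q(\xi)\le\epsilon q$ in (6). The hypothesis gives $p(0)=0$, and the rest of Appendix A is unchanged. For $q\ge0$, the zero variation is now a candidate, so $\ell(q)\ge p(q)\ge0$. The densities $\rho_t\lambda_{t,i}$ are therefore non-negative. ∎

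**Proof of Proposition 2.** If $\lambda_{t+1}$ is a Borel function of $x_{t+1}$, then $\mathbb E_t[C_{t+1}^\top\lambda_{t+1}]$ is a Borel function of $x_t$, namely an integral against the shock kernel. If $\lambda_t$ is also a Borel function of $x_t$, then so is the $\mu_t$ constructed in Step 4. We set these functions to zero wherever their formulas are undefined. It remains to treat $\lambda_t$.

In case 1, (1) gives $\lambda_t=\nabla_m\mathrm u_t$.

In case 2, argue backward from $\lambda_{T+1}=0$. By linear independence, (2) and (3) determine $\mu_t$ as a Borel function of $x_t$, and (1) then determines $\lambda_t$.

Neither construction refers to the initial date or state. The last assertion of the proposition follows by applying Theorem 1 to the problem started at the given date and state.

In case 3, write all multipliers as Borel functions of the shock history. By the Markov property and Fubini's theorem, for almost every $(w_0,\dots,w_t)$, fixing these arguments leaves a solution of (1)–(3) along the path started at the corresponding $x_t$. Thus, outside a null set, histories with the same $x_t$ have the same $\lambda_t$. The regular conditional law of $\lambda_t$ given $x_t$ is then almost surely a point mass, and its location is the required Borel function. ∎

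**Proof of Corollary 1.** Fix $t$ and an $\mathcal F_t$-measurable $\zeta=(k,h)\in K_t$. Take $\bar y$ from D.3 at date $t+1$, and put $\bar h=\bar y-y_{t+1}$. For constants $\epsilon,\theta\in(0,1]$, define
$$\xi_t=\theta\zeta,\qquad\xi_{t+1}=(\theta C_{t+1}h,\ \epsilon\bar h),\qquad\xi_{t+2}=(\epsilon C_{t+2}\bar h,\ 0).$$
Set all other terms to zero, and omit dates beyond $T$. There are no transfers after $t$.

By D.3(b), $\xi_{t+2}\in K_{t+2}$. By D.3(a), $(0,\epsilon\bar h)$ is interior to $K_{t+1}$. Only finitely many histories occur up to date $t+2$. We can therefore choose first $\epsilon$ and then $\theta$ so small that, on all of them, $\xi_{t+1}\in K_{t+1}$ and the three increments stay within the neighborhoods given by D.1. The gain then takes finitely many real values, so $\xi$ is a variation. ∎

**Proof of Corollary 2.** The summability condition gives $c_t>0$, so D.1 holds. Assumptions D.2 and D.3(a) are immediate.

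To verify D.4, we scale down future saving, a perturbation also used by Kamihigashi (2002). Given an $\mathcal F_t$-measurable $\zeta=(k,h)\in K_t$, let $\theta$ be the largest $2^{-j}\le1/2$ with $\hat{\mathrm u}_t(\theta\zeta)\ge-1$. Since $y_t+h\ge0$, we have $y_t+\theta h\ge y_t/2$. At each date $s>t$, choose the portfolio $y_s/2$ and let the state follow the transition law.

An affine map that sends one non-negative orthant into another has a non-negative matrix and intercept. Hence, for $s>t$, the new state is at least $m_s/2$ and the new consumption is at least $c_s/2$. The loss at date $s$ is thus at most $(2^{\gamma-1}-1)\beta^s|U(c_s)|$. These bounds have an integrable sum, which proves D.4.

Theorem 1 and case 1 of Proposition 2 now apply, with $\lambda_t=\beta^tU'(c_t)a_t\ge0$. Substituting into (2) and using (3) gives the stated Euler equation. ∎
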